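\documentclass[12pt]{article}
\usepackage[vmargin=2.5cm,hmargin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}

\title{Indefinite stochastic Riccati equations and zero-sum\\
stochastic linear-quadratic games with a random margin:\\
a sharp criterion for the existence of a value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies zero-sum stochastic linear-quadratic differential games with a scalar homogeneous state, bounded non-Markovian regime switching coefficients and closed convex cone constraints. The existing theory asks the payoff to be concave-convex by a deterministic margin. We let the margin be random: the two one-player Riccati inequalities are assumed to have bounded ordered solutions (barriers) with a positive slack, whose lower bound along the path is a random variable $\delta\in(0,1]$. The indefinite stochastic Riccati equation (SRE) then has a minimal and a maximal solution between the barriers. If
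\[
\int_0^1\log\frac{1}{\PP(\delta\le r)}\,\dd r=\infty ,
\]
for instance if $\E e^{c/\delta}<\infty$ for some $c>0$, these solutions coincide and the game has a value. No weaker condition on the law of $\delta$ suffices. For every law with a finite integral, we construct an unconstrained, strictly concave-convex game with that margin, whose SRE has a continuum of solutions and whose two Elliott--Kalton values are finite and different. The two values are computed from a divergent Stieltjes continued fraction. The results are applied to a portfolio selection game with a random terminal weight.
\end{abstract}

\section{Introduction}

The first question about a zero-sum differential game is whether it has a value. In the formulation of Elliott and Kalton \cite{EK}, one player announces a non-anticipative strategy and the other replies with a control. The game has a value if the outcome does not depend on who announces. For Markovian stochastic games with compact control sets, the Isaacs condition is enough; see Fleming and Souganidis \cite{FS} and Buckdahn and Li \cite{BL}. In stochastic linear-quadratic (SLQ) games the controls are only square integrable, and the value is sought through a Riccati equation. With deterministic coefficients, Yu \cite{Yu} constructed optimal control-strategy pairs in this way, and Sun \cite{Sun} solved the Riccati equation under uniform concavity-convexity of the payoff.

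With random coefficients the Riccati equation becomes a quadratic backward stochastic differential equation (BSDE), called the stochastic Riccati equation (SRE). Zhang and Xu \cite{ZX} extended the regime switching control model of Hu, Shi and Xu \cite{HSX} to games with a scalar state. The generator of their SRE is indefinite, and its solution may take both signs. They proved existence by monotone approximation, obtained uniqueness from a verification theorem, and treated closed convex cone constraints. Tang, Li and Xiong \cite{TLX} added jumps. They found open-loop saddle points under uniform concavity-convexity and solved the Riccati system under further structural conditions.

In \cite{Sun,ZX,TLX} the control weights exceed what is needed for concavity-convexity by a fixed positive constant. When the weights are random, it is natural to ask what happens if this margin is positive on every path but has no deterministic lower bound. The simplest instance is
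\begin{equation}\label{model}
\dd X=u_1\,\dd W_1+u_2\,\dd W_2,\qquad
J=\E\Big[\int_0^T(1+\delta(t))(u_2^2-u_1^2)\,\dd t+GX(T)^2\Big],
\end{equation}
where $|G|\le1$, $\delta>0$, Player 1 maximizes and Player 2 minimizes. The payoff is strictly concave-convex, the Hamiltonian separates, and by staying idle either player keeps the payoff within $X(0)^2$ of zero on the side that matters to him. Does this game have a value? If not, how small may the margin be?

We answer both questions for the homogeneous model of \cite{ZX}, with regime switching and closed convex cone constraints. The setting is Assumption \ref{ass}: there are two bounded barriers with a nonincreasing margin process $\delta(\cdot)$.
\begin{itemize}
\item The SRE has a minimal and a maximal solution between the barriers, and they enclose the values of the game (Theorems \ref{thm:solv} and \ref{thm:value}).
\item If $\int_0^1\log(1/\PP(\delta(T)\le r))\,\dd r=\infty$, there is only one solution between the barriers and the game has a value (same theorems).
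\item For every law for which the integral is finite, there is a game \eqref{model} whose margin has that law and whose two Elliott--Kalton values differ (Theorem \ref{thm:coin} and Corollary \ref{cor:sharp}).
\end{itemize}
Thus $\E\exp(c/\delta(T))<\infty$ for some $c>0$ guarantees a value, whereas $\E\exp(\delta(T)^{-\beta})<\infty$ does not for any $\beta<1$. With zero margin the value can fail even though $G$ is the only non-constant coefficient (Remark \ref{rem:zero}).

Gaps between \emph{open-loop} values are known. Zhang \cite{PZ} showed that finite open-loop values coincide for a class of deterministic linear-quadratic games. Sun \cite[Example 3.2]{Sun} gave a stochastic counterexample in which one player's own control weight vanishes identically. Buckdahn's example, reported in \cite{PhZ}, has distinct open-loop values under the Isaacs condition. In our examples the gap survives the passage to strategies, and both values come from the same Riccati equation. We know of no earlier SLQ game with these properties, and of no earlier criterion of the above kind. For a single controller without uniform convexity, see Zhang, Yang and Meng \cite{ZYM}.

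Several ideas are borrowed. Barriers play the role of Du's subsolutions \cite{Du} and of the one-player Riccati solutions in \cite{Sun}. The existence proof follows the double approximation in \cite{ZX,TLX}. Our energy estimate is a pathwise form of the monotonicity identity for saddle problems, used for instance in \cite{TLX}. For uniqueness, we play the controls generated by two solutions against each other and stop at a well-chosen energy level. This step was suggested by Zhikov's work on the density of smooth functions in weighted Sobolev spaces \cite{Zhikov}, where exponential integrability of the weight also appears, and by the tail criterion for local martingales in \cite{AGY}. The counterexample realizes the classical Stern--Stolz divergence of continued fractions \cite{Wall} as a game.

The paper is organized as follows. Section \ref{sec:PF} formulates the game and the margin condition. Section \ref{sec:sol} solves the SRE and the game. Section \ref{sec:no} constructs the games without a value. Section \ref{sec:app} treats portfolio selection, and Section \ref{sec:con} concludes.

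\section{Problem Formulation}\label{sec:PF}

Fix $T>0$. On a complete probability space, let $W$ be an $n$-dimensional Brownian motion and $\alpha$ an independent Markov chain on $\mathcal M=\{1,\dots,l\}$ with generator $(q_{ij})$. Let $\F_t$ and $\F^W_t$ be the augmented filtrations of $(W,\alpha)$ and of $W$. Inequalities between processes hold $\dd t\otimes\dd\PP$-a.e., and $c$ denotes a positive constant that may change from line to line.

The state is scalar and solves
\begin{equation}\label{state}
\dd X=(AX+B^\top u)\,\dd t+(CX+Du)^\top\dd W,\qquad X(0)=x,\quad \alpha_0=i_0 .
\end{equation}
Here $u=(u_1,u_2)\in\R^{m_1}\times\R^{m_2}$ and $D=(D_1,D_2)$. The payoff is
\begin{equation}\label{payoff}
J_{x,i_0}(u_1,u_2)=\E\Big[\int_0^T\ell(X,u)\,\dd t+G(\alpha_T)X(T)^2\Big],\qquad \ell(x,u)=Kx^2+u^\top Ru,
\end{equation}
where $R$ is symmetric with blocks $R_{kk'}$. All coefficients are evaluated at $(t,\alpha_t)$. For each $i\in\mathcal M$, the processes $A,B,C,D,K,R$ are bounded and $\F^W_t$-progressive, and $G(i)$ is bounded and $\F^W_T$-measurable. Player 1 maximizes $J$ and Player 2 minimizes it.

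Let $\Gamma_k\subseteq\R^{m_k}$ be closed convex cones. The set $\mathcal U_k$ of admissible controls consists of the $\Gamma_k$-valued $\F_t$-progressive processes with $\E\int_0^T|u_k|^2\dd t<\infty$.

\begin{definition}
A map $\beta_2:\mathcal U_1\to\mathcal U_2$ is an admissible strategy for Player 2 if, for every stopping time $\tau$, controls that agree on $[0,\tau]$ have images that agree on $[0,\tau]$. These maps form the set $\mathcal A_2$. The set $\mathcal A_1$ is defined symmetrically.
\end{definition}

As in \cite{ZX}, the two players' values are
\[
V_1=\inf_{\beta_2\in\mathcal A_2}\sup_{u_1\in\mathcal U_1}J(u_1,\beta_2(u_1)),\qquad
V_2=\sup_{\beta_1\in\mathcal A_1}\inf_{u_2\in\mathcal U_2}J(\beta_1(u_2),u_2).
\]
The game \emph{has a value} if $V_1=V_2$. We also use the open-loop values $V^-=\sup_{u_1}\inf_{u_2}J$ and $V^+=\inf_{u_2}\sup_{u_1}J$. Constant maps are admissible strategies, so
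\begin{equation}\label{sandwich}
V^-\le V_k\le V^+,\qquad k=1,2.
\end{equation}

An \emph{It\^o family} is a collection $Y=(Y(\cdot,i))_{i\in\mathcal M}$ of bounded continuous $\F^W_t$-adapted processes with
\[
\dd Y(t,i)=-f(t,i)\,\dd t+Z(t,i)^\top\dd W,\qquad \int_0^T(|f|+|Z|^2)\,\dd t<\infty\ \text{ a.s.}
\]
To it we attach the following quadratic form in $(x,u)=(x,u_1,u_2)$, which depends on $(t,i)$:
\begin{align*}
\DD[Y](x,u)={}&\ell(x,u)+2Yx(Ax+B^\top u)+Y|Cx+Du|^2\\
&+2xZ^\top(Cx+Du)+x^2\Big(\sum_{j}q_{ij}Y(t,j)-f\Big).
\end{align*}
Suppose that $X$ follows the dynamics \eqref{state} with any $u$ such that $\int|u|^2\dd t<\infty$ a.s. By It\^o's formula,
\begin{equation}\label{ito}
Y(t,\alpha_t)X(t)^2+\int^t\ell(X,u)\,\dd t'\quad\text{is a local martingale plus}\quad\int^t\DD[Y](X,u)\,\dd t' .
\end{equation}

The following assumption is in force throughout Section \ref{sec:sol}.

\begin{assumption}\label{ass}
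There are It\^o families $L\le U$ with $L(T,i)\le G(i)\le U(T,i)$, and a nonincreasing right-continuous $\F^W_t$-adapted process $\delta$ with values in $(0,1]$, such that
\begin{equation}\label{barrier}
\DD[U](x,u_1,0)\le-\delta(t)|u_1|^2,\qquad \DD[L](x,0,u_2)\ge\delta(t)|u_2|^2
\end{equation}
for all $i\in\mathcal M$, $x\in\R$, $u_1\in\R^{m_1}$ and $u_2\in\R^{m_2}$.
\end{assumption}

We call $L$ and $U$ the \emph{barriers} and $\delta$ the \emph{margin}.

\begin{remark}
By \eqref{ito},
\[
J_{x,i_0}(u_1,0)\le U(0,i_0)x^2-\E\int_0^T\delta|u_1|^2\dd t
\]
for all square integrable $u_1$, and symmetrically for $u_2$. So the payoff is strictly concave-convex and all four values are finite. In \eqref{model} one can take $U=1$ and $L=-1$. Under Assumption 2 of \cite{ZX}, the deterministic bounds $\pm\overline P$ from the existence proof of that paper are barriers with the constant margin $(\epsilon/2)\wedge1$, in its notation. This follows from Young's inequality applied to the cross term of $\DD$.
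\end{remark}

For a random variable $\eta$ with values in $(0,1]$, let $\psi(p)=\inf\{r:\PP(\eta\le r)\ge p\}$ be its quantile function. Then $\PP(\eta<\psi(p))\le p$, and $\psi(p)>r$ if and only if $p>\PP(\eta\le r)$. With $\log(1/0)=\infty$, Fubini's theorem gives
\begin{equation}\label{I}
\mathcal I(\eta):=\int_0^1\log\frac1{\PP(\eta\le r)}\,\dd r=\int_0^1\psi(p)\,\frac{\dd p}{p}.
\end{equation}

\begin{condition}\label{con}
$\mathcal I(\delta(T))=\infty$.
\end{condition}

Condition \ref{con} holds if $\E e^{c/\delta(T)}<\infty$ for some $c>0$, because then $\PP(\delta(T)\le r)\le c'e^{-c/r}$. It is assumed only where stated.

\section{Solution to the LQ game \eqref{state}--\eqref{payoff}}\label{sec:sol}

For $p\in\R$ and $z\in\R^n$, put
\[
\widehat R(p)=R+pD^\top D,\qquad \widehat C(p,z)=pB+D^\top(pC+z).
\]
For a sign $s\in\{1,-1\}$, define
\begin{equation}\label{H}
H_s(t,i,p,z)=\max_{v_1\in\Gamma_1}\min_{v_2\in\Gamma_2}\big\{v^\top\widehat R(p)v+2s\,\widehat C(p,z)^\top v\big\}.
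\end{equation}
The SRE for the sign $s$ is the system
\begin{equation}\label{sre}
\left\{
\begin{aligned}
&\dd P(t,i)=-\Big[K+P(2A+|C|^2)+2C^\top\Lambda+H_s(t,i,P,\Lambda)+\sum_jq_{ij}P(t,j)\Big]\dd t+\Lambda^\top\dd W,\\
&P(T,i)=G(i),\qquad L(\cdot,i)\le P(\cdot,i)\le U(\cdot,i),\qquad i\in\mathcal M .
\end{aligned}\right.
\end{equation}
A \emph{solution} is an It\^o family satisfying \eqref{sre}. For an $\F^W_t$-stopping time $\sigma\le T$, a \emph{solution on $[0,\sigma]$} satisfies the dynamics and the bounds on that interval, with no prescribed terminal value. The dynamics say exactly that
\begin{equation}\label{sre2}
\max_{v_1\in\Gamma_1}\min_{v_2\in\Gamma_2}\DD[P](s,v_1,v_2)=0 .
\end{equation}
Write $\delta_\sigma=\inf_{t<\sigma}\delta(t)$, with $\inf\emptyset=1$. We call $\sigma$ \emph{regular} if $\delta_\sigma$ is bounded below by a positive constant. The sign $s$ is fixed until Theorem \ref{thm:value}.

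\begin{remark}\label{rem:saddle}
Let $L\le p\le U$. Taking $x=0$ in \eqref{barrier} gives $\widehat R_{11}(p)\le-\delta I$ and $\widehat R_{22}(p)\ge\delta I$. Hence the function in \eqref{H} has a unique saddle point $v$ on any product of closed convex sets containing the origin, and $v$ is continuous in $(\widehat R,\widehat C)$. Testing the two first-order conditions at the origin and subtracting gives
\[
v_2^\top\widehat R_{22}v_2-v_1^\top\widehat R_{11}v_1\le|\widehat C||v|,\qquad\text{so}\qquad |v|\le|\widehat C|/\delta .
\]
Comparing with $v_1=0$ and with $v_2=0$ shows that the saddle value is at most $|\widehat C|^2/\delta$ in absolute value.
\end{remark}

\subsection{A comparison theorem}

Let $P$ be a solution on $[0,\sigma]$ and let $v(t,i)$ be the saddle point in \eqref{sre2}. By Remark \ref{rem:saddle}, $\int_0^\sigma|v|^2\dd t<\infty$ a.s. Take $t_0\in[0,T)$ and a bounded $\F_{t_0}$-measurable $\xi$ with $s\xi\ge0$ and $\xi=0$ on $\{\sigma\le t_0\}$. The \emph{saddle path} of $P$ from $(t_0,\xi)$ is $e=(X,u_1,u_2)$, where
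\[
\dd X=X\big[(A+sB^\top v)\,\dd t+(C+sDv)^\top\dd W\big],\qquad X(t_0)=\xi,\qquad u=|X|v .
\]
It is defined on $[t_0,\sigma]$ and taken to be zero on $\{\sigma\le t_0\}$. Since $X$ keeps the sign $s$, the pair $(X,u)$ follows \eqref{state}. The control $u$ is a.s.\ square integrable in time, but its energy need not have finite expectation.

Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form of $\DD[P]$. The first-order conditions at the saddle point give
\[
\langle e,(0,w_1-u_1,0)\rangle\le0\le\langle e,(0,0,w_2-u_2)\rangle,\qquad w_k\in\Gamma_k .
\]
Taking $w_k=0$ and $w_k=2u_k$ shows that $e$ is orthogonal to $(0,u_1,0)$ and to $(0,0,u_2)$. By \eqref{sre2}, $\langle e,e\rangle=0$, so $e$ is also orthogonal to $(1,0,0)$. Thus, for all $y\in\R$ and $w_k\in\Gamma_k$,
\begin{equation}\label{foc}
\langle e,(y,u_1,0)\rangle=\langle e,(y,0,u_2)\rangle=0,\qquad
\langle e,(y,w_1,u_2)\rangle\le0\le\langle e,(y,u_1,w_2)\rangle .
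\end{equation}
Below, $P$, $L$ and $U$ are evaluated at $(t,\alpha_t)$ when no regime is shown.

\begin{lemma}[Energy estimate]\label{lem:energy}
Every saddle path satisfies
\[
\E\int_{t_0}^{\sigma\vee t_0}\delta|u|^2\dd t\le\|U-L\|_\infty\,\E\xi^2 .
\]
\end{lemma}

\begin{proof}
Split $X=X_1+X_2$, where $X_1$ starts from $\xi$ and is driven by $(u_1,0)$, and $X_2$ starts from $0$ and is driven by $(0,u_2)$. Put $e_1=(X_1,u_1,0)$ and $e_2=(X_2,0,u_2)$. By \eqref{foc},
\[
\DD[P](e_1)-\DD[P](e_2)=\langle e,e_1-e_2\rangle=0 .
\]
By \eqref{ito} and \eqref{barrier}, the nonnegative process $(U-P)X_1^2+(P-L)X_2^2$ therefore has drift
\[
\DD[U](e_1)-\DD[P](e_1)+\DD[P](e_2)-\DD[L](e_2)\le-\delta|u|^2 .
\]
Localize and apply Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $e=(X,u_1,u_2)$ be a saddle path, and let $w_k$ be $\Gamma_k$-valued, progressive and a.s.\ square integrable in time. The following hold on $[t_0,\sigma]$.
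\begin{enumerate}[(a)]
\item If $y$ starts from $\xi$ and is driven by $(u_1,w_2)$, then
\[
Py^2-(P-L)(y-X)^2+\int_{t_0}^\cdot\ell(y,u_1,w_2)\,\dd t
\]
is a local submartingale.
\item If $y$ starts from $\xi$ and is driven by $(w_1,u_2)$, then
\[
Py^2+(U-P)(y-X)^2+\int_{t_0}^\cdot\ell(y,w_1,u_2)\,\dd t
\]
is a local supermartingale.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar e=(y,u_1,w_2)$, so that $\bar e-e=(y-X,0,w_2-u_2)$. By \eqref{ito}, the drift in (a) is
\[
\DD[P](\bar e)-\DD[P](\bar e-e)+\DD[L](\bar e-e)=2\langle e,\bar e\rangle+\DD[L](\bar e-e).
\]
Both terms are nonnegative, by \eqref{foc} and \eqref{barrier}. Part (b) is symmetric.
\end{proof}

The next lemma is the only place where the logarithmic integral is used in this section.

\begin{lemma}\label{lem:level}
Let $\eta\in(0,1]$ and $\zeta\ge0$ be random variables with $\mathcal I(\eta)=\infty$ and $\E[\eta\zeta^2]<\infty$. Then
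\[
\liminf_{\lambda\to\infty}\lambda^{-2}\,\E[(\zeta\wedge\lambda)^4]=0 .
\]
\end{lemma}

\begin{proof}
Put $g_\lambda=\lambda^{-2}(\zeta\wedge\lambda)^4$. Then $g_\lambda\le\lambda^2$ and $\int_0^\infty g_\lambda\,\dd\lambda/\lambda=\zeta^2$. Suppose that $\E g_\lambda\ge2a>0$ for all $\lambda\ge\lambda_0$, where we may assume $\lambda_0^2>a$. The event $\{\eta<\psi(a\lambda^{-2})\}$ has probability at most $a\lambda^{-2}$, so it contributes at most $a$ to $\E g_\lambda$. Hence
\[
a\,\psi(a\lambda^{-2})\le\E[\eta g_\lambda],\qquad\lambda\ge\lambda_0 .
\]
Integrating against $\dd\lambda/\lambda$ gives
\[
\frac a2\int_0^{a/\lambda_0^2}\psi(p)\,\frac{\dd p}{p}\le\E[\eta\zeta^2]<\infty .
\]
Since $\psi\le1$, this contradicts $\mathcal I(\eta)=\infty$.
\end{proof}

\begin{theorem}[Comparison]\label{thm:comp}
Suppose that $\sigma$ is regular or that Condition \ref{con} holds. Let $P$ and $P'$ be solutions on $[0,\sigma]$ with $P(\sigma,i)\le P'(\sigma,i)$ for all $i$. Then $P\le P'$ on $[0,\sigma]$.
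\end{theorem}

\begin{proof}
In both cases $\mathcal I(\delta_\sigma)=\infty$. Fix $t_0<T$, $i\in\mathcal M$ and an event $E\in\F^W_{t_0}$ contained in $\{t_0<\sigma\}$. The claim does not involve the chain, so we may start it at $i$. Then $\PP(\alpha_{t_0}=i)>0$.

Let $(X,u)$ and $(X',u')$ be the saddle paths of $P$ and $P'$ from $\xi=s\mathbf 1_{E\cap\{\alpha_{t_0}=i\}}$. Let $y$ start from $\xi$ and be driven by the mixed pair $(u_1,u_2')$. Apply Lemma \ref{lem:sub}(a) to $P$ and Lemma \ref{lem:sub}(b) to $P'$, and subtract. The running payoffs cancel, so
\[
S=(P-P')y^2-(P-L)(y-X)^2-(U-P')(y-X')^2
\]
is a local submartingale. Moreover $S\le(P-P')y^2$, with equality at $t_0$.

Put $\zeta^2=\int_{t_0}^{\sigma\vee t_0}(|u_1|^2+|u_2'|^2)\,\dd t$. By Lemma \ref{lem:energy}, $\E[\delta_\sigma\zeta^2]<\infty$. Let $\tau$ be the first time at which the running integral reaches $\lambda^2$, capped at $\sigma\vee t_0$. The $L^4$ estimate for linear equations with bounded coefficients gives
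\[
\E\sup_{t_0\le t\le\tau}y(t)^4\le c\big(1+\E[(\zeta\wedge\lambda)^4]\big),
\]
where $c$ does not depend on $\lambda$. Up to time $\tau$, the process $S$ is thus bounded above by an integrable variable, and Fatou's lemma gives $\E S(t_0)\le\E S(\tau)$.

We have $S(\tau)\le0$ unless $\tau<\sigma$, and
\[
\PP(\tau<\sigma)\le\PP(\zeta\ge\lambda)\le\lambda^{-4}\,\E[(\zeta\wedge\lambda)^4].
\]
By the Cauchy--Schwarz inequality,
\[
\PP(\alpha_{t_0}=i)\,\E\big[(P-P')(t_0,i)\mathbf 1_E\big]
\le c\,\E\big[y(\tau)^2\mathbf 1_{\{\tau<\sigma\}}\big]
\le\frac{c\big(1+\E[(\zeta\wedge\lambda)^4]\big)}{\lambda^2}.
\]
By Lemma \ref{lem:level}, the right side tends to zero along a sequence $\lambda\to\infty$. Since $E$, $i$ and $t_0$ are arbitrary and the solutions are continuous, the theorem follows.
\end{proof}

\subsection{Solvability of the SRE}

We use two standard results.

\emph{Lipschitz comparison} \cite{HP,HSX}. Consider two systems of BSDEs with Lipschitz generators. Assume that the $i$th generator involves only the $i$th martingale integrand and is nondecreasing in the other components of the unknown. If the generators and the terminal values are ordered, so are the solutions.

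\emph{Monotone stability} (\cite[Proposition 2.4]{Kob}, \cite[Lemma 9.6.6]{CZ}). Let $(Y^k,Z^k)$, with $Z^k$ square integrable, solve scalar BSDEs with generators $f^k(t,z)$. Assume that $|f^k(t,z)|\le c(1+|z|^2)$, that $f^k(t,\cdot)\to f(t,\cdot)$ locally uniformly for a.e.\ $(t,\omega)$, and that $(Y^k)$ is uniformly bounded and monotone. Then $Z^k$ converges in $L^2$, and the limit pair solves the BSDE with generator $f$ and terminal value $\lim Y^k(T)$. We apply this to each regime, after inserting the components $P^k(\cdot,j)$ into the generator.

\begin{lemma}\label{lem:exist}
Let $\sigma$ be regular, and let $\Xi(i)$ be $\F^W_\sigma$-measurable with $L(\sigma,i)\le\Xi(i)\le U(\sigma,i)$. Then there is a unique solution on $[0,\sigma]$ with $P(\sigma,\cdot)=\Xi$, and its integrand $\Lambda$ is square integrable.
\end{lemma}

\begin{proof}
Restrict \eqref{H} to $|v_1|\le k$ and $|v_2|\le k'$, and call the result $H^{k,k'}$. This function is Lipschitz in $(p,z)$, so the corresponding system on $[0,\sigma]$ has a solution $P^{k,k'}$ with terminal value $\Xi$. By Lipschitz comparison, $P^{k,k'}$ increases in $k$ and decreases in $k'$.

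Choosing $v_2=0$ and using \eqref{barrier} shows that $U$ is a supersolution of this system. Choosing $v_1=0$ shows that $L$ is a subsolution. Apply It\^o's formula to $\sum_i\big((P^{k,k'}-U)^+(t,i)\big)^2$, localize, and use Gronwall's lemma. This gives $P^{k,k'}\le U$. Likewise $P^{k,k'}\ge L$.

For $t<\sigma$ and $L\le p\le U$, Remark \ref{rem:saddle} gives $|H^{k,k'}|\le c(1+|z|^2)$ uniformly in $k$ and $k'$. It also shows that each restriction is inactive once its radius exceeds $c(1+|z|)$. We may therefore apply monotone stability as $k'\to\infty$, and then as $k\to\infty$. The limit is the required solution. Uniqueness follows from Theorem \ref{thm:comp}.
\end{proof}

For a regular $\sigma$, let $\underline P^\sigma$ and $\overline P^\sigma$ be the solutions on $[0,\sigma]$ with terminal values
\[
L(\sigma,i)\mathbf 1_{\{\sigma<T\}}+G(i)\mathbf 1_{\{\sigma=T\}}\qquad\text{and}\qquad
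U(\sigma,i)\mathbf 1_{\{\sigma<T\}}+G(i)\mathbf 1_{\{\sigma=T\}},
\]
respectively. The times $\sigma_k=\inf\{t:\delta(t)<1/k\}\wedge T$ are regular and nondecreasing. Almost surely, $\sigma_k=T$ for all large $k$.

\begin{theorem}[Solvability of \eqref{sre}]\label{thm:solv}
Under Assumption \ref{ass}, the SRE \eqref{sre} has a minimal solution $\underline P=\lim_k\underline P^{\sigma_k}$ and a maximal solution $\overline P=\lim_k\overline P^{\sigma_k}$. If Condition \ref{con} also holds, it has exactly one solution.
\end{theorem}

\begin{proof}
At time $\sigma_k$ we have $\underline P^{\sigma_k}\le\underline P^{\sigma_{k+1}}$. By Theorem \ref{thm:comp}, the same holds on $[0,\sigma_k]$. Monotone stability on each interval $[0,\sigma_k]$ shows that the limit $\underline P$ is a solution on that interval, and $\underline P(T)=G$ on $\{\sigma_k=T\}$. These events exhaust the sample space, so $\underline P$ solves \eqref{sre}.

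Any solution of \eqref{sre} dominates $\underline P^{\sigma_k}$ at $\sigma_k$, hence on $[0,\sigma_k]$. So $\underline P$ is minimal. The argument for $\overline P$ is the same. Under Condition \ref{con}, Theorem \ref{thm:comp} with $\sigma=T$ gives $\overline P\le\underline P$. The integrand $\Lambda$ is determined by $P$.
\end{proof}

\subsection{The value of the game}

\begin{lemma}\label{lem:guar}
Let $\sigma$ be regular and $sx\ge0$. Let $u_1^\sigma$ be the first control of the saddle path of $\underline P^\sigma$ from $(0,x)$, and $u_2^\sigma$ the second control of the saddle path of $\overline P^\sigma$. Extend both by zero after $\sigma$. Then $u_k^\sigma\in\mathcal U_k$, and for all $w_k\in\mathcal U_k$,
\[
J_{x,i_0}(u_1^\sigma,w_2)\ge\underline P^\sigma(0,i_0)x^2,\qquad J_{x,i_0}(w_1,u_2^\sigma)\le\overline P^\sigma(0,i_0)x^2 .
\]
\end{lemma}

\begin{proof}
Admissibility follows from Lemma \ref{lem:energy}, because $\sigma$ is regular. Let $y$ be the state driven by $(u_1^\sigma,w_2)$. All controls involved are square integrable, so the process in Lemma \ref{lem:sub}(a) is dominated by an integrable variable and is a true submartingale. Hence
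\[
\underline P^\sigma(0,i_0)x^2\le\E\Big[\int_0^\sigma\ell\,\dd t+\underline P^\sigma(\sigma,\alpha_\sigma)y(\sigma)^2\Big].
\]
On $\{\sigma=T\}$ the last term is $G(\alpha_T)y(T)^2$. On $\{\sigma<T\}$ it is $L(\sigma,\alpha_\sigma)y(\sigma)^2$. Player 1 is idle after $\sigma$, so by \eqref{ito} and \eqref{barrier} this is at most $\E[\int_\sigma^T\ell\,\dd t+G(\alpha_T)y(T)^2\mid\F_\sigma]$. This proves the first inequality, and the second is symmetric.
\end{proof}

\begin{theorem}[Solution for the LQ game]\label{thm:value}
Let Assumption \ref{ass} hold, and indicate the sign in \eqref{sre} by a subscript.
\begin{enumerate}[(a)]
\item If $sx\ge0$, then for $k=1,2$,
\[
\underline P_s(0,i_0)x^2\le V^-\le V_k\le V^+\le\overline P_s(0,i_0)x^2 .
\]
\item If Condition \ref{con} holds, the game has a value, and
\[
V^-=V_1=V_2=V^+=P_{1}(0,i_0)(x^+)^2+P_{-1}(0,i_0)(x^-)^2,
\]
where $P_{\pm1}$ are the unique solutions of \eqref{sre}. The controls $u_1^{\sigma_k}$ and $u_2^{\sigma_k}$ guarantee this value up to an error that vanishes as $k\to\infty$.
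\item If $sx\ge0$ and the saddle path from $(0,x)$ of a solution of \eqref{sre} has admissible controls, these controls form an open-loop saddle point. This is always the case when $\delta(T)$ is bounded below by a positive constant.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $\sigma=\sigma_k$ in Lemma \ref{lem:guar}, let $k\to\infty$, and use \eqref{sandwich}. Part (b) then follows from Theorem \ref{thm:solv}. For (c), repeat the proof of Lemma \ref{lem:guar} with $\sigma=T$, where regularity served only to give admissibility. The last assertion follows from Lemma \ref{lem:energy}.
\end{proof}

\section{Zero-sum SLQ games without a value}\label{sec:no}

We now show that Condition \ref{con} cannot be weakened. Consider the game \eqref{model}, with $n=2$, a single regime and $\Gamma_1=\Gamma_2=\R$. Its barriers are $\pm1$. For either sign, its SRE is
\begin{equation}\label{sre3}
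\dd P=-\Big[\frac{\Lambda_1^2}{1+\delta-P}-\frac{\Lambda_2^2}{1+\delta+P}\Big]\dd t+\Lambda^\top\dd W,\qquad P(T)=G,\qquad |P|\le1 .
\end{equation}

Let $t_j=(1-2^{-j})T$, and call $[t_{j-1},t_j)$ the $j$th \emph{round}. Odd rounds belong to Player 1 and even rounds to Player 2. If round $j$ belongs to Player $k$, let $\chi_j$ be the sign of $W_k(t_j)-W_k(t_{j-1})$. Put
\[
N=\min\{j\ge1:\chi_j=-1\},\qquad G=(-1)^N .
\]
Thus $\PP(N=j)=2^{-j}$, and the terminal weight turns against the first player whose coin fails.

Fix numbers $1\ge d_1\ge d_2\ge\dots>0$. Let $\delta(t)=d_j$ in each round $j\le N$. For $t\ge t_N$ let $\delta(t)=\delta(T)$, where $\delta(T)$ is any $\F_{t_N}$-measurable variable with $d_{N+1}\le\delta(T)\le d_N$. Assumption \ref{ass} holds. The quantile function of $\delta(T)$ lies between $d_{j+1}$ and $d_j$ on $(2^{-j},2^{1-j})$. So by \eqref{I},
\begin{equation}\label{equiv}
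\text{Condition \ref{con} holds}\iff\sum_jd_j=\infty .
\end{equation}

Put
\[
r_j=1+d_j,\qquad \epsilon_j=\frac{d_j}{2+d_j},\qquad
S_j=\begin{pmatrix}1+\frac12\epsilon_{2j-1}\epsilon_{2j}&\epsilon_{2j-1}\\[2pt]\frac12\epsilon_{2j}&1\end{pmatrix}.
\]
Each $S_j$ has determinant one. If $\sum_j d_j<\infty$, the product $M=S_1S_2S_3\cdots$ converges to a matrix with positive entries and determinant one. In that case define
\[
\gamma^-=\frac{M_{21}-M_{11}}{M_{21}+M_{11}},\qquad\gamma^+=\frac{M_{22}-M_{12}}{M_{22}+M_{12}} .
\]

\begin{theorem}\label{thm:coin}
Let $x\ne0$. The game just described has a value if and only if $\sum_jd_j=\infty$. If $\sum_jd_j<\infty$, then every number in $(\gamma^-,\gamma^+)$ is the initial value of a solution of \eqref{sre3}, and
\[
V^-=V_1=\gamma^-x^2,\qquad V_2=V^+=\gamma^+x^2,
\]
so that
\[
V_2-V_1=\frac{2x^2}{(M_{11}+M_{21})(M_{12}+M_{22})}>0 .
\]
\end{theorem}

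\begin{proof}
The divergent case follows from \eqref{equiv} and Theorem \ref{thm:value}. Assume that $\sum_j d_j<\infty$.

\textbf{Step 1: solutions of the SRE.} Suppose that numbers $\gamma_j\in[-1,1]$, $j\ge0$, satisfy
\begin{equation}\label{rec}
\frac1{r_j+(-1)^j\gamma_{j-1}}=\frac12\Big[\frac1{r_j+(-1)^j\gamma_j}+\frac1{r_j+1}\Big],\qquad j\ge1 .
\end{equation}
Set $P(t_j)=\gamma_j$ on $\{N>j\}$, and $P=G$ on $[t_N,T]$. In each round $j\le N$, define $P$ by requiring that $(r_j+(-1)^jP)^{-1}$ be the conditional expectation of its value at $t_j$. By \eqref{rec}, $P$ is continuous, and clearly $|P|\le1$. This conditional expectation is a stochastic integral against the Brownian motion of the player who owns the round. It\^o's formula therefore shows that $P$ solves \eqref{sre3}.

Substitute
\[
b_j=\frac{1-(-1)^j\gamma_j}{1+(-1)^j\gamma_j}\in[0,\infty].
\]
Then \eqref{rec} becomes
\begin{equation}\label{cf}
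b_{j-1}=\epsilon_j+\frac2{b_j}.
\end{equation}
Two steps of \eqref{cf} give $b_{2j-2}=S_j(b_{2j})$, where matrices act as fractional linear maps.

The tail products $M^{(j)}=S_{j+1}S_{j+2}\cdots$ have positive entries and tend to the identity. For $a\in(0,\infty)$, put $b_{2j}=M^{(j)}(a)$ and $b_{2j-1}=\epsilon_{2j}+2/b_{2j}$. This sequence solves \eqref{cf}, and $b_{2j}\to a$ and $b_{2j-1}\to2/a$. Hence
\begin{equation}\label{interior}
\sup_j|\gamma_j|<1 .
\end{equation}
As $a$ runs over $(0,\infty)$, the number $b_0=M(a)$ runs over $(M_{12}/M_{22},M_{11}/M_{21})$. So $\gamma_0=(1-b_0)/(1+b_0)$ runs over $(\gamma^-,\gamma^+)$. The formula for $\gamma^+-\gamma^-$ follows from $\det M=1$.

\textbf{Step 2: an admissible strategy.} Fix $a$ and the corresponding sequence $(\gamma_j)$. For even $j$, write $\chi_j=\int_{t_{j-1}}^{t_j}h_j\,\dd W_2$, where $h_j$ is independent of $\F_{t_{j-1}}$ and $\E\int h_j^2\,\dd t=1$. Let Player 2 play
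\[
u_2(t)=\theta_jX(t_{j-1})h_j(t)\quad\text{in even rounds }j\le N,\qquad\theta_j=\frac{1-\gamma_j}{2r_j+1+\gamma_j},
\]
and $u_2=0$ at all other times. This defines $u_2=\beta_2(u_1)$ round by round and non-anticipatively. By \eqref{interior}, $0\le\theta_j\le\bar\theta$ for some $\bar\theta<1$.

Let $u_1\in\mathcal U_1$. With $\|\cdot\|$ the norm of $L^2(\PP)$, put
\[
I_j=\int_{t_{j-1}}^{t_j}u_1\,\dd W_1,\qquad a_j=\|X(t_j)\mathbf 1_{\{N>j\}}\|.
\]
Since $\chi_j$ is a fair coin independent of $\F_{t_{j-1}}$,
\[
a_j\le\frac{a_{j-1}}{\sqrt2}+\|I_j\|\quad(j\text{ odd}),\qquad
a_j\le\frac{(1+\bar\theta)\,a_{j-1}}{\sqrt2}+\|I_j\|\quad(j\text{ even}).
\]
Over two rounds the factor is $(1+\bar\theta)/2<1$, and $\sum_j\|I_j\|^2<\infty$. Hence $\sum_ja_j^2<\infty$, and
\[
\E\int_0^Tu_2^2\,\dd t=\sum_{j\text{ even}}\theta_j^2a_{j-1}^2<\infty .
\]
Thus $\beta_2\in\mathcal A_2$.

\textbf{Step 3: this strategy guarantees $\gamma_0x^2$.} Fix $j$. Write $\widehat\E$ for conditional expectation given $\F_{t_{j-1}}$, and put $\xi=X(t_{j-1})$ and $g=P(t_j)$. We claim that
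\begin{equation}\label{onestep}
\widehat\E\Big[\int_{t_{j-1}}^{t_j}\ell\,\dd t+gX(t_j)^2\Big]\le P(t_{j-1})\,\xi^2 .
\end{equation}
There are three cases.

On $\{N<j\}$, Player 2 is idle and $g=G=P(t_{j-1})$ is already known. The left side is at most $G\xi^2+(G-1)\widehat\E I_j^2\le G\xi^2$.

On $\{N\ge j\}$ with $j$ odd, Player 2 is again idle. Since $\widehat\E I_j=0$, the left side equals
\[
r_j\xi^2-\widehat\E\big[(r_j-g)(\xi+I_j)^2\big].
\]
By the Cauchy--Schwarz inequality and \eqref{rec},
\[
\widehat\E\big[(r_j-g)(\xi+I_j)^2\big]\ge\frac{\xi^2}{\widehat\E[(r_j-g)^{-1}]}=(r_j-\gamma_{j-1})\,\xi^2 ,
\]
which gives \eqref{onestep}.

On $\{N\ge j\}$ with $j$ even, $X(t_j)=\xi(1+\theta_j\chi_j)+I_j$. The variable $g(1+\theta_j\chi_j)$ is an affine function of the $W_2$-integral $\chi_j$, so it is conditionally orthogonal to the $W_1$-integral $I_j$. The left side of \eqref{onestep} therefore equals
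\[
\xi^2\Big[r_j\theta_j^2+\tfrac12\gamma_j(1+\theta_j)^2+\tfrac12(1-\theta_j)^2\Big]+\widehat\E\big[(g-r_j)I_j^2\big].
\]
The last term is nonpositive. The bracket equals
\[
-r_j+\tfrac12(r_j+\gamma_j)(1+\theta_j)^2+\tfrac12(r_j+1)(1-\theta_j)^2
=-r_j+\frac{2(r_j+\gamma_j)(r_j+1)}{2r_j+1+\gamma_j},
\]
which is $\gamma_{j-1}$ by \eqref{rec}. This proves \eqref{onestep}.

Take expectations in \eqref{onestep} and sum over $j$. Both controls are admissible and $P(t_j)\to G$ boundedly, so dominated convergence gives $J(u_1,\beta_2(u_1))\le\gamma_0x^2$. Letting $a\to\infty$, we obtain $V_1\le\gamma^-x^2$.

Exchange the roles of the players in Steps 2 and 3, so that Player 1 acts in the odd rounds $j\le N$ with $\theta_j=(1+\gamma_j)/(2r_j+1-\gamma_j)$. This gives $V_2\ge\gamma_0x^2$ for every $a$. Letting $a\to0$, we obtain $V_2\ge\gamma^+x^2$.

\textbf{Step 4: the reverse bounds.} Let $\sigma=t_{2k}$ on $\{N>2k\}$ and $\sigma=T$ otherwise. This stopping time is regular, since $\delta_\sigma\ge d_{2k+1}$. By the uniqueness in Lemma \ref{lem:exist}, $\underline P^\sigma$ is the process of Step 1 built from the finite recursion with $\gamma_{2k}=-1$, that is, $b_{2k}=\infty$. For this recursion,
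\[
b_0=(S_1\cdots S_k)(\infty)\longrightarrow M_{11}/M_{21}\qquad\text{as }k\to\infty .
\]
Hence $\underline P^\sigma(0)\to\gamma^-$, and Lemma \ref{lem:guar} gives $V^-\ge\gamma^-x^2$. Starting from $b_{2k}=0$ gives $V^+\le\gamma^+x^2$ in the same way. Together with Step 3 and \eqref{sandwich}, this proves the theorem.
\end{proof}

By \eqref{cf}, the two values correspond to the limits of the even and the odd convergents of the continued fraction
\[
\epsilon_1+\cfrac{2}{\epsilon_2+\cfrac{2}{\epsilon_3+\cdots}}\;.
\]
The game has a value exactly when this fraction converges.

\begin{corollary}[Sharpness of Condition \ref{con}]\label{cor:sharp}
For a probability law $\nu$ on $(0,1]$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\int_0^1\log\big(1/\nu((0,r])\big)\,\dd r=\infty$.
\item Every game \eqref{state}--\eqref{payoff} that satisfies Assumption \ref{ass} with $\delta(T)$ of law $\nu$ has a value at every initial state.
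\item For every such game and both signs, the SRE \eqref{sre} has exactly one solution.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems \ref{thm:solv} and \ref{thm:value}, (a) implies (c), and (c) implies (b). Suppose that (a) fails. Let $\psi$ be the quantile function of $\nu$ and put $d_j=\psi(2^{1-j})$.

The modulus of each Brownian increment is independent of all the signs $\chi_j$. The modulus in round $N$ therefore yields an $\F_{t_N}$-measurable variable $\vartheta$ that is uniform on $(0,1)$ and independent of $N$. Then $2^{-N}(1+\vartheta)$ is also uniform on $(0,1)$. So $\delta(T)=\psi(2^{-N}(1+\vartheta))$ has law $\nu$ and lies in $[d_{N+1},d_N]$. By \eqref{equiv} and Theorem \ref{thm:coin}, the resulting game has no value, so (b) fails.
\end{proof}

For example, take $d_j=j^{-p}$ with $p>0$, and $\delta(T)=N^{-p}$. The game has a value if and only if $p\le1$. Given $\beta<1$, any $p\in(1,1/\beta)$ gives a game without a value for which $\E\exp(\delta(T)^{-\beta})<\infty$.

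\begin{remark}\label{rem:zero}
Steps 1--3 remain valid when $\delta\equiv0$, in which case $M=I$ and $\gamma^\pm=\pm1$. The idle controls give $-x^2\le V^-$ and $V^+\le x^2$. So the game with payoff
\[
\E\Big[\int_0^T(u_2^2-u_1^2)\,\dd t+(-1)^NX(T)^2\Big]
\]
has $V_1=-x^2$ and $V_2=x^2$.
\end{remark}

\begin{remark}
Raise each player's weight to $2$ outside his own rounds $j\le N$. The proof of Theorem \ref{thm:coin} uses only that these weights are at least $1+\delta$, so its conclusions still hold for the correspondingly modified SRE. By \eqref{interior}, each solution in Step 1 then satisfies $\widehat R_{11}(P)\le-c$ and $\widehat R_{22}(P)\ge c$ for a constant $c>0$. Thus a bounded solution of the SRE with uniformly definite blocks does not by itself imply that the game has a value. By Theorem \ref{thm:value}(c), none of these solutions has an admissible saddle path from $x\neq0$.
\end{remark}

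\section{Application to portfolio selection problems}\label{sec:app}

We return to the market of \cite[Section 5]{ZX}. There is a bond with rate $r$, and there are two stocks with appreciation rates $\mu_k$ and volatility vectors $\sigma_k\in\R^2$. All these coefficients are bounded and, in each regime, $\F^W_t$-progressive. Player $k$ holds the amount $\pi_k\in\Gamma_k$ in stock $k$, where $\Gamma_k=\R$, or $\Gamma_k=[0,\infty)$ if short selling is forbidden. The difference of the two wealths satisfies
\[
\dd X=\big[rX+(\mu_1-r)\pi_1-(\mu_2-r)\pi_2\big]\dd t+(\sigma_1\pi_1-\sigma_2\pi_2)^\top\dd W .
\]
With bounded risk weights $R_1$ and $R_2$, the payoff is
\[
\E\Big[\int_0^T(R_2\pi_2^2-R_1\pi_1^2)\,\dd t+G(\alpha_T)X(T)^2\Big].
\]
In \cite{ZX}, $G=-1/4$. We allow a random $G$ of either sign, so the market decides which player gains from a large wealth difference.

\begin{theorem}\label{thm:port}
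Let $r\le\bar r$ and $|G|\le\overline G$. Fix $\kappa>0$ and put $U(t)=\overline Ge^{(\kappa+2\bar r)(T-t)}$. If $\mu_1=\mu_2=r$, we also allow $\kappa=0$, with $0/0=0$. Suppose that, in every regime,
\[
R_k\ge U(t)\Big(|\sigma_k|^2+\frac{(\mu_k-r)^2}{\kappa}\Big)+\delta(t),\qquad k=1,2,
\]
where $\delta$ is a margin process as in Assumption \ref{ass} that satisfies Condition \ref{con}. Then the portfolio game has the value
\[
P_1(0,i_0)(x^+)^2+P_{-1}(0,i_0)(x^-)^2,
\]
where $P_{\pm1}$ are the unique solutions of \eqref{sre} between $-U$ and $U$. Condition \ref{con} cannot be replaced by any weaker condition on the law of $\delta(T)$.
\end{theorem}

\begin{proof}
By Young's inequality,
\[
\DD[U](x,\pi_1,0)\le-\kappa Ux^2+2U(\mu_1-r)x\pi_1+(U|\sigma_1|^2-R_1)\pi_1^2\le-\delta\pi_1^2 .
\]
Likewise $\DD[-U](x,0,\pi_2)\ge\delta\pi_2^2$. So Assumption \ref{ass} holds and Theorem \ref{thm:value} applies.

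For the last assertion, take $r=\bar r=\mu_k=\kappa=0$, $\overline G=1$, $\sigma_1=(1,0)^\top$, $\sigma_2=(0,1)^\top$, $R_k=1+\delta$ and $\Gamma_k=\R$. With $u_1=\pi_1$ and $u_2=-\pi_2$ this is the game \eqref{model}, and the proof of Corollary \ref{cor:sharp} applies.
\end{proof}

The hypothesis of Theorem \ref{thm:port} involves neither the number of regimes nor the switching rates, and the volatilities may vanish.

\section{Conclusion}\label{sec:con}

We studied scalar zero-sum SLQ games with bounded barriers and a random margin of concavity-convexity. Divergence of one logarithmic integral is the exact condition on the law of the margin that forces the SRE to have a unique solution between the barriers and the game to have a value. When the integral is finite, strict concavity-convexity and the Isaacs condition can coexist with two different finite values.

The criterion concerns the law of the margin, and an individual game may have a value although Condition \ref{con} fails. Two questions remain open. (1) In Section \ref{sec:no}, the player who uses a strategy obtains exactly the open-loop value that favours him. We do not know whether $V_1=V^-$ and $V_2=V^+$ always hold under Assumption \ref{ass}. (2) We gave both players the same margin. It would be of interest to find the sharp condition when their margins have different laws.

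\end{document}
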